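# Fast Recall in a Sparse Recovery Memory Would Decode Random Linear Codes

Claude

*Autonomous unpublished manuscript*

## Abstract

An associative memory in the *sparse recovery model* stores a subspace of $\mathbb R^n$ and must remove $k$ adversarial errors from any of its vectors. For a random subspace, greedy algorithms do this exactly in $O(k)$ rounds. In this paper we ask whether any network can be much faster. We allow neurons that multiply, divide and threshold, and we charge only for rounds of thresholding. We prove that exact recall in $D$ rounds, for even one generic subspace, yields an efficient decoder for $k/(D+1)$ errors in random linear codes over large prime fields. If learning parity with noise is hard over such fields, then every efficiently learned network of this kind needs polynomially many rounds, although the stored subspace has the restricted isometry property. Furthermore, with no hardness assumption, we show that $O(n)$ piecewise linear neurons need $\Omega(\log(1/\epsilon)/\log\log(1/\epsilon))$ rounds to reach accuracy $\epsilon$ against a linear number of errors. Iterative soft thresholding is therefore nearly the fastest network of its size.

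## 1 Introduction

A neural associative memory is judged by how many messages it stores, how many errors it removes, and how quickly it removes them. In the *learning phase*, the weights of a network are computed from a dataset. In the *recall phase*, the network receives a corrupted message and its neurons update in parallel until the message is restored. Parallel updating is the main reason to use a network, so the number of rounds is a basic resource.

Hopfield networks with Hebbian weights store only $O(n/\log n)$ random messages [19]. Exponential capacity becomes possible when the messages lie in a subspace. Karbasi et al. [11] assume that this subspace has sparse linear constraints and recall by iterative decoding. Mazumdar and Rawat [17] observed that sparsity is unnecessary. The constraints of a random subspace are dense, but they form a good compressed sensing matrix, so recall can be carried out by thresholding. Their later work [18] returns to sparse constraints and expander decoding.

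These two approaches work for different reasons. Expander decoding needs only tests of equality and succeeds over every field. Sparse recovery compares magnitudes and has no known analogue over finite fields, where decoding a random linear code is a standard hard problem. The approaches also differ in speed: exact recall takes $O(\log k)$ rounds with expanders and $O(k)$ rounds with greedy sparse recovery [27]. We show that the first difference forces the second.

Earlier lower bounds do not address this question. Bamberger et al. [2] show that one hidden ReLU layer cannot perform sparse recovery, while two layers of unrestricted width can approximate it. Liu et al. [14] and Celentano et al. [7] give lower bounds for prescribed forms of iteration. Counting linear regions, as Yarotsky [26] does for smooth target functions, gives depth bounds of order $\log(1/\epsilon)/\log(\text{width})$, which are constant at inverse polynomial accuracy. Vardi et al. [23] show that superconstant bounds at that accuracy, for all polynomial widths, meet barriers from circuit complexity. Closest in its model of computation is the work of Mulmuley [20], who proves unconditional parallel lower bounds for worst-case flow problems when bit operations are disallowed. Our instances are random, well conditioned, and promised to have a sparse solution.

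### 1.1 Our techniques and results

The dataset is $\mathcal M=\mathrm{span}(A)$ for a matrix $A\in\mathbb R^{n\times r}$. The *Gaussian dataset* has independent standard normal entries and $r=\lfloor Rn\rfloor$, for a fixed rate $R\in(0,1)$.

We consider two classes of recall procedures, defined in Sec. 2. *Arithmetic* procedures include efficiently learned networks of piecewise rational neurons. *Linear* procedures include networks of piecewise linear neurons with arbitrary real weights.

**Theorem 1** (Fast recall decodes random linear codes)**.** *Let the entries of $A$ be algebraically independent over $\mathbb Q$. Suppose that an arithmetic procedure of size $s$ recalls $\mathcal M$ exactly from $k$ errors in $D$ rounds, and let $1\le j\le k/(D+1)$. Then, for all but $2^{O(s)}$ primes $p$, a randomized algorithm with $\mathrm{poly}(s)$ field operations decodes a random linear code of length $n$ and dimension $r$ over $\mathbb F_p$ from $j$ random errors, with probability at least $0.9$.*

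The theorem is unconditional. At constant rate, the best known decoders are variants of Prange's algorithm [21] and take $2^{\Omega(j)}$ operations. A procedure of polynomial size with $D=o(k/\log n)$ would improve on them by a superpolynomial factor. Let $\mathrm{LPN}(\gamma)$ be the hypothesis, stated in Sec. 2, that $n^\gamma$ errors cannot be decoded efficiently.

**Corollary 1.** *Assume $\mathrm{LPN}(\gamma)$ for some $\gamma\in(0,1)$. Almost surely, arithmetic procedures of polynomial size need $\Omega(n^{1-\gamma})$ rounds to recall the Gaussian dataset exactly from $\Theta(n)$ errors.*

Our second result concerns finite accuracy and needs no hypothesis.

**Theorem 2** (Convergence rate with few neurons)**.** *There is a constant $C=C(R)$ such that the Gaussian dataset satisfies the following with high probability. For all $s\ge n$ and $1\le D\le k/(C\log s)$, every linear procedure of width $s$ with $D$ rounds has error at least*
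$$(2sD/k)^{-CD}$$
*against $k$ errors.*

For $s=O(n)$ and $k=\Theta(n)$, the bound is $(2D)^{-O(D)}$ and does not depend on $n$. Accuracy $\epsilon\ge2^{-n}$ then requires $\Omega(\log(1/\epsilon)/\log\log(1/\epsilon))$ rounds. In particular, accuracy $1/n$ requires $\Omega(\log n/\log\log n)$ rounds, while soft thresholding uses $O(\log n)$.

Theorem 1 follows from Prop. 3 and 4, and Theorem 2 from Prop. 2 and 5. In both proofs an adversary adds one batch of much smaller errors for each round. The argument has three parts.

1. In Sec. 3, we record the properties of the dataset that we use.
2. In Sec. 4, we show that the adversary can be stopped only by a polynomial that vanishes on many error patterns. Such an identity does not refer to the order of $\mathbb R$, so it survives reduction modulo $p$, where it locates errors.
3. In Sec. 5, we control the sizes of the batches by making later batches orthogonal to the few tests that come close to changing sign.

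Sec. 6 compares the bounds with known algorithms and states their limits.

Following a generic computation path and reducing modulo a prime are standard tools of algebraic complexity [5, 6]. The use of Šidák's inequality and the freezing of nearly tight constraints come from discrepancy theory [8, 16].

## 2 Definitions and mathematical preliminaries

**Notation:** We write $\|\cdot\|$ for the Euclidean norm and $1_i$ for the $i$-th standard basis vector. For $T\subseteq[n]$, the vector $x_T$ equals $x$ on $T$ and zero elsewhere. For a subspace $\mathcal C$ over any field, $\mathcal C_T=\mathcal C+\mathrm{span}\{1_i:i\in T\}$. A polynomial *vanishes on* a subspace if its restriction is the zero polynomial. Throughout, $r\ge1$, $s\ge n$ and $2k\le n-r$. The last condition is necessary for exact recall.

A *valid query* is $y=x+e$, where $x\in\mathcal M$, the vector $e$ has at most $k$ nonzero entries, and $\|x\|,\|e\|\le1$.

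**Definition 1** (Recall procedure)**.** In each of $D$ rounds, a procedure selects at most $s$ polynomials, called *tests*, and learns the sign ($+$, $0$ or $-$) of each at $y$. It then selects polynomials $P_i,Q_i$ and outputs $\hat x_i=P_i(y)/Q_i(y)$ for $i\in[n]$, with $Q_i(y)\ne0$ on valid queries. Every selection may depend arbitrarily on $A$ and on the earlier answers. The *error* is the supremum of $\|\hat x-x\|$ over valid queries. Recall is *exact* if the error is zero.

**Definition 2** (Arithmetic and linear procedures)**.** A procedure is *arithmetic of size $s$* if each selected polynomial can be computed from $y$, the entries of $A$ and the constant $1$ by at most $s$ additions, subtractions and multiplications. It is *linear of width $s$* if all tests and outputs are affine functions of $y$, with arbitrary real coefficients.

To see why networks are covered, run a network with piecewise rational neurons for $D$ steps. Once the pieces used in earlier steps are known, the input of each neuron is a ratio $P/Q$. Tracking numerators and denominators separately costs a constant factor in size. Comparison with a breakpoint is then a polynomial test.

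The weights may be rational numbers of polynomial length found by any method. They may also be computed from $A$ by polynomially many field operations and comparisons. Arithmetic between comparisons, such as solving a linear system, costs no rounds. If there are $O(s)$ neurons, each piecewise linear with a bounded number of pieces, the procedure is linear of width $O(s)$.

**Definition 3** (Decoding a random linear code)**.** Draw $\bar A\in\mathbb F_p^{n\times r}$, a vector $z\in\mathbb F_p^r$, a $j$-subset $J\subseteq[n]$, and a vector $e$ supported in $J$, all uniformly. The task is to find $z$ from $(\bar A,\bar Az+e)$.

The hypothesis $\mathrm{LPN}(\gamma)$ concerns $r=\lfloor Rn\rfloor$ and $j=\lceil n^\gamma\rceil$. It says that, for every sequence of primes with $\mathrm{poly}(n)$ bits, no polynomial-size family of Boolean circuits succeeds with probability $1/2$ for infinitely many $n$. This is a search form of learning parity with noise over large fields, whose decision form is widely used in cryptography [4, 9, 10]. No efficient attack is known for any $\gamma\in(0,1)$. We use the hypothesis for primes that may have more than $n$ bits.

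We also need the following classical facts.

**Proposition 1.**

*(a) (Šidák's inequality; see [8].) If $g_1,\dots,g_N$ are jointly Gaussian and centered, then*
$$\Pr(\max_i|g_i|\le1)\ge\prod_i\Pr(|g_i|\le1)\ge\exp\Big(-C_*\sum_i\mathbb Eg_i^2\Big)$$
*for an absolute constant $C_*$.*

*(b) (Prékopa, Brascamp–Lieb [3].) A standard Gaussian vector conditioned on a symmetric convex set of positive measure is centered, has covariance at most the identity, and has log-concave marginals.*

*(c) ([15].) A log-concave random variable with standard deviation $\tau>0$ has density at most $1/\tau$.*

The second inequality in (a) follows from Chebyshev's inequality when $g_i$ has standard deviation $\tau\le1/2$, and from $\Pr(|g_i|\le1)\ge c/\tau$ otherwise.

## 3 Properties of the datasets

Theorem 1 uses only algebraic independence. This holds almost surely for any distribution with a density, since there are countably many rational polynomials. Theorem 2 uses the fact that every linear constraint of the dataset is spread out.

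**Definition 4** (Dense constraints)**.** For $\beta\in(0,1]$, the dataset is *$\beta$-dense* if $r\ge\beta n$ and $\|w\|_1\ge\beta\sqrt n\|w\|$ for all $w\in\mathcal M^\perp$.

By Kashin's theorem [12, 24], the Gaussian dataset is $\beta$-dense with high probability, for some $\beta=\beta(R)>0$.

Let $h=g+\sqrt n\,1_i$, where $g$ is a standard Gaussian vector in $\mathcal M$ and $i$ is an independent uniform index. Let $H=j^{-1/2}[h_1,\dots,h_j]$ consist of independent copies. We write $H=H'+H''$ for its Gaussian and sparse parts. For every $\xi\in\mathbb R^j$, the vector $H'\xi$ lies in $\mathcal M$ and $H''\xi$ has at most $j$ nonzero entries. Also, $\mathbb E\|H'\|_F^2\le n$ and $\|H''\|_F^2=n$.

**Proposition 2.** *Let $\mathcal M$ be $\beta$-dense. Then $\mathbb E\|H^Tw\|^2\le2\|w\|^2$ for all $w$. Moreover, there is $c_1=c_1(\beta)>0$ such that, for each fixed subspace $W\subseteq\mathbb R^n$ of dimension at most $c_1j$, with probability at least $1-e^{-c_1j}$,*
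$$\|H^Tw\|\ge c_1\|w\|\quad\text{for all }w\in W.\tag{1}$$

*Proof.* Let $w$ be a unit vector whose projection on $\mathcal M$ has norm $a$. Then $\mathbb E\langle w,h\rangle^2=a^2+1\le2$. We claim that
$$\Pr(|\langle w,h\rangle|\ge\beta/8)\ge\beta^2/32.\tag{2}$$
If $a\ge\beta/4$, condition on $i$. The inner product is then Gaussian with standard deviation $a$, and (2) follows.

If $a<\beta/4$, then $\|w\|_1\ge\frac34\beta\sqrt n-a\sqrt n\ge\beta\sqrt n/2$. The Paley–Zygmund inequality gives $\sqrt n|w_i|\ge\beta/4$ with probability at least $\beta^2/16$. Given $i$, the Gaussian term has the same sign as $w_i$, or is zero, with probability at least $1/2$. This proves (2).

We conclude by the small-ball method [13]. As $w$ ranges over the unit vectors of $W$, the events in (2) have VC dimension $O(\dim W)$. The expected largest deviation of their empirical frequencies is thus $O(\sqrt{\dim W/j})$ [24]. For small $c_1$, the bounded differences inequality shows that all frequencies exceed $\beta^2/64$ with probability at least $1-e^{-c_1j}$. In that case $\|H^Tw\|\ge\beta^2/64$ for every unit $w\in W$. $\square$

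## 4 Learning a constraint: from fast recall to decoding

### 4.1 A polynomial constraint that tolerates errors

We first extract from any exact procedure a single polynomial that is satisfied by corrupted messages. This step applies to every subspace.

**Proposition 3.** *Suppose that an arithmetic procedure of size $s$ recalls $\mathcal M$ exactly from $k$ errors in $D$ rounds, and let $1\le j\le k/(D+1)$. Then some nonzero polynomial $P$ vanishes on $\mathcal M_J$ for at least a $1/s$ fraction of the $j$-subsets $J$. It can be computed from $y$, $A$ and $1$ in $2s+2$ operations.*

*Proof.* Choose an open ball $O_0$ around the origin with the following property: whenever $|T|\le k$, each point of $O_0\cap\mathcal M_T$ can be written as $x+e$ with $x\in\mathcal M$, with $e$ supported in $T$, and with $\|x\|,\|e\|\le1/2$. This is possible because there are finitely many sets $T$.

For $t=0,\dots,D$, we try to construct a set $T_t$ with $|T_t|\le tj$ and an open set $O_t\subseteq O_0$ that meets $\mathcal M_{T_t}$, such that the answers of the first $t$ rounds are constant on $O_t$. We start with $T_0=\emptyset$.

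Given $T_t$ and $O_t$, the tests of round $t+1$ are the same throughout $O_t$. Discard those that are the zero polynomial. If a remaining test vanishes on $\mathcal M_{T_t\cup J}$ for at least a $1/s$ fraction of the sets $J$, it is the required $P$, since $\mathcal M_J\subseteq\mathcal M_{T_t\cup J}$.

Otherwise, a union bound gives a set $J$ for which no remaining test vanishes on $\mathcal M_{T_t\cup J}$. Put $T_{t+1}=T_t\cup J$. The set $O_t\cap\mathcal M_{T_{t+1}}$ is nonempty and relatively open, so it contains a point at which all these tests are nonzero. A small ball around that point serves as $O_{t+1}$.

If the construction reaches $t=D$, the output polynomials are fixed on $O_D$. Choose $i\notin T_D$ and set
$$P(y)=y_iQ_i(y)-P_i(y).$$
For a valid query $y=x+e\in O_D$, exactness gives $P(y)=e_iQ_i(y)$. Adding a small nonzero multiple of $1_i$ to a point of $O_D\cap\mathcal M_{T_D}$ shows that $P\ne0$.

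Finally, let $J$ be a $j$-set that avoids $i$. Since $|T_D\cup J|\le k$, the polynomial $P$ is zero on the nonempty relatively open set $O_D\cap\mathcal M_{T_D\cup J}$. It therefore vanishes on that whole subspace. The fraction of such sets $J$ is $1-j/n\ge1/s$. $\square$

### 4.2 Decoding over a finite field

A code of dimension $r$ is *maximum distance separable* (MDS) if any $r$ coordinates determine a codeword. For such codes, one polynomial constraint suffices to locate the errors.

---

**Algorithm 1** Locate errors with a polynomial constraint

**Input:** A code $\mathcal C\subseteq\mathbb F_p^n$, a polynomial $P$ and a word $y$.

1. Set $E\leftarrow\emptyset$.
2. For $i=1,\dots,n$, draw a fresh uniform vector $g$ supported in $E\cup\{i\}$. If $P(y+g)=0$, add $i$ to $E$.
3. Output a codeword that agrees with $y$ outside $E$, if one exists.

---

**Proposition 4.** *Let $\mathcal C$ be MDS, and let $P$ be a nonzero polynomial of degree at most $\Delta$ that vanishes on $\mathcal C_J$. Let $y=x+e$, where $x$ is uniform in $\mathcal C$ and $e$ is an independent uniform vector supported in $J$. Then Algorithm 1 outputs $x$ with probability at least $1-n\Delta/p$.*

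*Proof.* Consider the ideal run, which adds $i$ exactly when $P$ vanishes on $\mathcal C_{J\cup E\cup\{i\}}$. This run is deterministic. Along it, the point $y+g$ is uniform in that subspace. If $P$ vanishes there, the test returns zero. If not, the Schwartz–Zippel lemma shows that it returns zero with probability at most $\Delta/p$. The actual run thus follows the ideal run with probability at least $1-n\Delta/p$.

In the ideal run, $P$ vanishes on $\mathcal C_{J\cup E}$ at all times. Every $i\in J$ is therefore added, so the final set $E$ contains $J$. Since $P\ne0$, we have $\mathcal C_E\ne\mathbb F_p^n$. For an MDS code this forces $|E|<n-r$. More than $r$ coordinates lie outside $E$, they contain no errors, and they determine $x$. $\square$

*Proof of Theorem 1:* Take $P$ from Prop. 3, and call a $j$-set $J$ *good* if $P$ vanishes on $\mathcal M_J$. In the computation of $P$, replace $A$ by a matrix $X$ of indeterminates. This gives a nonzero polynomial $F(X,y)$ with integer coefficients.

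For good $J$, each coefficient of $F(X,Xz+e_J)$, viewed as a polynomial in $(z,e_J)$, is an integer polynomial in $X$ that is zero at $A$. Algebraic independence gives
$$F(X,Xz+e_J)=0\quad\text{in }\mathbb Z[X,z,e_J].\tag{3}$$
Hence (3) holds for every matrix over every field.

Put $\Delta=2^{2s+2}$. By induction on the operations, $F$ has degree at most $\Delta$, and the absolute values of its coefficients sum to at most $2^\Delta$. A nonzero coefficient has at most $\Delta$ prime divisors. We exclude these primes and all primes below $20(2^nr+(n+1)\Delta)$. This removes $2^{O(s)}$ primes, and $F$ is nonzero modulo each remaining prime $p$.

Given an instance $(\bar A,y)$, let $\mathcal C=\mathrm{span}(\bar A)$. The decoder draws $3s$ independent uniform permutations $\pi$ of $[n]$. For each, it runs Algorithm 1 with
$$P_\pi(u)=F(\pi\bar A,\pi u),$$
where $\pi$ permutes rows. It accepts any resulting codeword within Hamming distance $j$ of $y$ and solves for $z$. This takes $\mathrm{poly}(s)$ operations.

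Let $J$ be the error set. Except with probability $(1-1/s)^{3s}<0.05$, some $\pi(J)$ is good. Fix the first such $\pi$; its choice is independent of $\bar A$, $z$ and the error values. By (3), $P_\pi$ vanishes on $\mathcal C_J$. Three failures remain possible:

- Some $r\times r$ minor of $\bar A$ is zero. This has probability at most $2^nr/p$.
- The polynomial $P_\pi$ is zero. This has probability at most $\Delta/p$.
- Neither of these occurs, but Algorithm 1 fails. By Prop. 4, this has probability at most $n\Delta/p$.

These probabilities sum to at most $0.05$. When none of the failures occurs, the transmitted codeword is found. No other codeword can be accepted, because the minimum distance is $n-r+1>2j$. $\square$

*Proof of Corollary 1:* Suppose that $(D+1)\lceil n^\gamma\rceil\le k$ for infinitely many $n$. Theorem 1 applies to almost every prime with $Cs$ bits, for a large constant $C$. For such a prime, the decoder is a randomized Boolean circuit of polynomial size. Fixing its coins contradicts $\mathrm{LPN}(\gamma)$. $\square$

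**Remark 1** (Compressed sensing)**.** Let the dataset instead be $\ker B$ for a Gaussian matrix $B$, and let the procedure use the entries of $B$. By Cramer's rule, the kernel has a basis whose entries are integer polynomials in $B$. The same proof then decodes the code with a uniformly random parity-check matrix. Recovering $e$ from $Be=By$ performs recall, so the bound also applies to exact Gaussian compressed sensing.

**Remark 2** (Arbitrary real weights)**.** Prop. 3 is unchanged if arbitrary real constants are allowed. Let $S$ be the ring generated over $\mathbb Z[A]$ by the constants used in $P$, and let $v\in S$ be a nonzero coefficient of $P$. By [1, Prop. 5.23], there is a nonzero $u\in\mathbb Z[A]$ such that every homomorphism $\mathbb Z[A]\to\overline{\mathbb F}_p$ that is nonzero on $u$ extends to a homomorphism on $S$ that is nonzero on $v$. The proof then goes through for all sufficiently large $p$, provided the decoder may compute in $\overline{\mathbb F}_p$ with constants that depend on the code.

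## 5 Recall via networks with few neurons

The adversary of Prop. 3 stays away from the boundary of every test, which may require very small batches. For linear procedures we can be more economical. A few tests are allowed to lie near their boundaries, and all later perturbations are made orthogonal to them.

Assume that $\mathcal M$ is $\beta$-dense, and fix a linear procedure of width $s$ with $D$ rounds. Let $C_0$ be sufficiently large in terms of $\beta$, and put
$$j=\Big\lfloor\frac k{D+1}\Big\rfloor,\qquad\Lambda=\frac{C_0sD}j,\qquad q=\frac j\Lambda,\qquad\sigma_t=\frac{\Lambda^{-3t}}{\sqrt n}.$$
The number $q$ need not be an integer and may be less than one. By the hypothesis of Theorem 2, we may assume $j\ge C_0\log(es)$. We will use
$$\Lambda\ge C_0D,\qquad sD/\Lambda^2=q/C_0.\tag{4}$$

### 5.1 Keeping the answers fixed

**Proposition 5.** *For each $t\le D$ there are a point $y_t=x_t+e_t$, a subspace $W_t$ of dimension at most $2qt$, and a set $V_t$ of at most $st$ unit vectors, with the following properties.*

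1. *We have $x_t\in\mathcal M$, the vector $e_t$ has at most $tj$ nonzero entries, and $\|x_t\|,\|e_t\|\le1/2$.*
2. *The answers of the first $t$ rounds are constant on $y_t+\sigma_tK_t$, where*
$$K_t=\{f\perp W_t:\ |\langle v,f\rangle|\le1\text{ for all }v\in V_t\}.$$

*Proof.* Start with $x_0=e_0=0$, $W_0=\{0\}$ and $V_0=\emptyset$. Given stage $t<D$, write the tests of the next round as $\langle w_i,y\rangle-b_i$ for $i\in[s]$.

*Step 1: choosing directions.* Let $\ell=\lfloor q\rfloor+1$. There is an outcome of the matrix $H$ from Sec. 3 such that

- (1) holds on every subspace spanned by $W_t$ and $\ell$ of the vectors $w_i$;
- $\sum_{v\in V_t}\|H^Tv\|^2\le20sD$ and $\|H'\|_F^2\le10n$.

Each inequality in the second item has probability at least $0.9$, by Markov's inequality. The subspaces in the first item have dimension at most $2qD+q+1\le c_1j$. Since $s/q\le\Lambda^2$, the logarithm of their number is at most
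$$\ell\log(es/\ell)\le(j/\Lambda)\log(e\Lambda^2)+\log(es)\le c_1j/2.$$
By Prop. 2, the first item also has probability at least $0.9$. Fix such an $H$.

Let $E=(H^TW_t)^\perp\subseteq\mathbb R^j$, and let $\gamma_E$ be its standard Gaussian measure. Define
$$S=\{\xi\in E:\ H\xi/\Lambda\in K_t/2\}.$$
Prop. 1(a) and (4) give $\gamma_E(S)\ge\exp(-80C_*q/C_0)\ge e^{-q}$. Let $\xi$ have the law $\mu$ of $\gamma_E$ conditioned on $S$. Its relative entropy satisfies
$$\mathrm{KL}(\mu\|\gamma_E)=-\log\gamma_E(S)\le q.\tag{5}$$

*Step 2: freezing tests of small variance.* Put $\eta=c_1e^{-2}$ and start with $W=W_t$. While some $\langle w_i,H\xi\rangle$ has standard deviation less than $\eta\,\mathrm{dist}(w_i,W)$, adjoin $w_i$ to $W$. We claim that this happens at most $q$ times.

Suppose instead that $w_1,\dots,w_\ell$ are adjoined in this order, at distances $d_1,\dots,d_\ell>0$. Let $a_i$ be the projection of $H^Tw_i$ on $E$. By (1),
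$$\mathrm{dist}\big(a_i,\mathrm{span}(a_1,\dots,a_{i-1})\big)=\min_{f\in W_t+\mathrm{span}(w_1,\dots,w_{i-1})}\|H^T(w_i-f)\|\ge c_1d_i.$$
The Gram determinant of the $a_i$ is therefore at least $\prod_i(c_1d_i)^2$.

By Hadamard's inequality, the covariance matrix of the variables $\langle a_i,\xi\rangle=\langle w_i,H\xi\rangle$ has determinant at most $\prod_i(\eta d_i)^2$. So the projection of $\xi$ on the span of the $a_i$, in orthonormal coordinates, has covariance $\Sigma$ with $\det\Sigma\le e^{-4\ell}$.

Projection does not increase relative entropy, and a Gaussian maximizes entropy for a given covariance. Hence
$$\mathrm{KL}(\mu\|\gamma_E)\ge\tfrac12(\mathrm{tr}\,\Sigma-\ell-\log\det\Sigma)>\ell>q.$$
This contradicts (5) and proves the claim.

*Step 3: freezing tests near their boundaries.* For the final $W$, now write $d_i=\mathrm{dist}(w_i,W)$. Set
$$x_{t+1}=x_t+\sigma_tH'\xi/\Lambda,\qquad e_{t+1}=e_t+\sigma_tH''\xi/\Lambda.$$
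Call test $i$ *close* if $d_i>0$ and $|\langle w_i,y_{t+1}\rangle-b_i|\le\sigma_{t+1}d_i$.

By Step 2 and Prop. 1(b,c), a test is close with probability at most $2/(\eta\Lambda^2)$. By (4), the expected number of close tests is at most $q/4$. Prop. 1(b) also gives $\mathbb E(\|H'\xi\|^2+\|H''\xi\|^2)\le11n$. By Markov's inequality, we can fix $\xi\in S$ with at most $q$ close tests and with $\|H'\xi\|,\|H''\xi\|\le7\sqrt n$.

Both increments have norm at most $7\Lambda^{-3t-1}$. These bounds sum to less than $1/2$, which gives property 1.

Let $W_{t+1}$ be spanned by $W$ and the vectors $w_i$ of the close tests. Form $V_{t+1}$ by adding to $V_t$ the normalized projection of $w_i$ on $W^\perp$, for each $i$ with $d_i>0$.

To check property 2, take $f\in\sigma_{t+1}K_{t+1}$. Then
$$y_{t+1}+f-y_t\in\sigma_tK_t/2+\sigma_{t+1}K_t\subseteq\sigma_tK_t,$$
so the earlier answers are unchanged. If $w_i\in W_{t+1}$, adding $f$ does not change the value of test $i$. Otherwise $d_i>0$ and the test is not close, while $|\langle w_i,f\rangle|\le\sigma_{t+1}d_i$. Its sign is again unchanged. $\square$

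### 5.2 Failure of the final affine map

On the set just constructed, the output is one affine map. We finish by finding a change of message that is also a sum of a few admissible errors.

*Proof of Theorem 2:* Partition $[n]$ into $N=\lceil n/j\rceil$ blocks $J_1,\dots,J_N$ of size at most $j$. The subspace
$$U=\{x\in\mathcal M:\ x_{J_l}\perp W_D\text{ for all }l\}$$
has dimension at least $\beta n-2qDN\ge\beta n/2$. Let $g$ be a standard Gaussian vector in $U$.

The variables $\langle v,g\rangle/\Lambda$ and $\langle v,g_{J_l}\rangle/\Lambda$, over all $v\in V_D$ and all $l$, have total variance at most $2sD/\Lambda^2$. By Prop. 1(a), the vectors $g/\Lambda$ and $g_{J_l}/\Lambda$ all lie in $K_D$ with probability at least $e^{-q}\ge e^{-n/C_0}$. The chi-square lower tail gives $\Pr(\|g\|^2\le\beta n/8)\le e^{-\beta n/8}$, which is smaller.

Choosing a suitable outcome and scaling it, we obtain $z\in\mathcal M$ with
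$$\|z\|=\sqrt{\beta/8}\,\Lambda^{-3D-1},\qquad z,z_{J_1},\dots,z_{J_N}\in\sigma_DK_D.$$
The queries $y_D$, $y_D+z$ and $y_D+z_{J_l}$ are all valid and receive the same answers. Their messages are $x_D$, $x_D+z$ and $x_D$, respectively.

Let $L$ be the linear part of their common output map, and let $\epsilon$ be the error of the procedure. Subtracting the output at $y_D$ gives
$$\|Lz-z\|\le2\epsilon,\qquad\|Lz_{J_l}\|\le2\epsilon\quad\text{for all }l.$$
Since $z=\sum_lz_{J_l}$ and $N+1\le\Lambda$, it follows that
$$\epsilon\ge\frac{\|z\|}{2(N+1)}\ge\sqrt{\beta/32}\,\Lambda^{-3D-2}.$$
Finally, $j\ge k/(4D)$ gives $\Lambda\le C_0(2sD/k)^2$, and the theorem follows. $\square$

## 6 Comparison with known recall algorithms

In this section we compare the bounds with three standard algorithms. For the Gaussian dataset, let
$$G=\frac n{n-r}\big(I-A(A^TA)^{-1}A^T\big).$$
If $k\le c(R)n$, then with high probability every principal submatrix of $I-G$ of order at most $31k$ has norm at most $1/4$. This is the restricted isometry property of a random projection [24].

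**Greedy recall.** Under this property, orthogonal matching pursuit is exact after $30k$ iterations [27]. Each iteration uses one round of pairwise comparisons and linear algebra with $G$, so it is an arithmetic procedure of polynomial size. If $\mathrm{LPN}(\gamma)$ holds for every $\gamma\in(0,1)$, the optimal number of rounds for $k=\lfloor c(R)n\rfloor$ is therefore $n^{1-o(1)}$.

**Soft thresholding.** Start from $e^0=0$, and obtain $e^{t+1}$ by soft thresholding $e^t+G(y-e^t)$ at level $\lambda_t=2^{-t}/(4\sqrt k)$. Suppose that $\|e^t-e\|\le2^{-t}$ and that $e^t$ has at most $k$ nonzero entries outside the support of $e$.

The vector being thresholded is $e+u$, where $u=(I-G)(e^t-e)$ has norm at most $2^{-t}/4$ on any $2k$ coordinates. So at most $k$ entries outside the support survive, and the new error is at most $2^{-t}/4+\lambda_t\sqrt k=2^{-t-1}$. Thus $O(n)$ neurons reach accuracy $\epsilon$ in $\lceil\log_2(1/\epsilon)\rceil$ rounds. By Theorem 2, no choice of weights at this size improves on that by more than a factor $O(\log\log(1/\epsilon))$, for $k=\Theta(n)$ and $\epsilon\ge2^{-n}$.

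**Sparse constraints.** Let the constraints be the $0/1$ rows of a bipartite expander of odd left degree $d$, in which every set $S$ of at most $2k$ coordinates has at least $15d|S|/16$ neighbors. Following [22, 25], subtract from each coordinate the median of its $d$ constraint values.

If $S$ is the current error set, coordinate $i$ is wrong afterwards only if at least half of its constraints meet $S\setminus\{i\}$. For any set $S'$ of at most $|S|$ such coordinates, at most $d|S\cup S'|/8$ edges from $S\cup S'$ end at shared constraints. Hence $|S'|\le|S|/2$, so the number of errors halves and recall is exact after $O(\log k)$ rounds. Such expanders exist at constant rate with $k=\Theta(n)$. Under $\mathrm{LPN}(\gamma)$, passing from sparse to generic constraints therefore increases the number of rounds exponentially.

**Limits of the results.** Both theorems concern the whole real subspace, rather than a subset over a small alphabet. Theorem 1 concerns exact recall and uses errors of widely differing magnitudes. It does not cover transcendental activations or algorithms that read the digits of the query. Theorem 2 applies at ordinary accuracies, but only to piecewise linear neurons. We do not know whether its $\log\log(1/\epsilon)$ factor can be removed for networks.

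## References

[1] M. Atiyah and I. Macdonald. *Introduction to Commutative Algebra*. Addison-Wesley, 1969.

[2] S. Bamberger, R. Heckel and F. Krahmer. Approximating positive homogeneous functions with scale invariant neural networks. arXiv:2308.02836.

[3] H. Brascamp and E. Lieb. On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems. *J. Funct. Anal.*, 1976.

[4] E. Boyle, G. Couteau, N. Gilboa and Y. Ishai. Compressing vector OLE. *CCS*, 2018.

[5] P. Bürgisser. Cook's versus Valiant's hypothesis. *Theoret. Comput. Sci.*, 2000.

[6] P. Bürgisser, M. Clausen and M. A. Shokrollahi. *Algebraic Complexity Theory*. Springer, 1997.

[7] M. Celentano, A. Montanari and Y. Wu. The estimation error of general first order methods. *COLT*, 2020.

[8] A. Giannopoulos. On some vector balancing problems. *Studia Math.*, 1997.

[9] Y. Ishai, M. Prabhakaran and A. Sahai. Secure arithmetic computation with no honest majority. *TCC*, 2009.

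[10] A. Jain, H. Lin and A. Sahai. Indistinguishability obfuscation from well-founded assumptions. *STOC*, 2021.

[11] A. Karbasi, A. H. Salavati and A. Shokrollahi. Iterative learning and denoising in convolutional neural associative memories. *ICML*, 2013.

[12] B. Kashin. Diameters of some finite-dimensional sets and classes of smooth functions. *Izv. Akad. Nauk SSSR*, 1977.

[13] V. Koltchinskii and S. Mendelson. Bounding the smallest singular value of a random matrix without concentration. *IMRN*, 2015.

[14] J. Liu, X. Chen, Z. Wang and W. Yin. ALISTA: Analytic weights are as good as learned weights in LISTA. *ICLR*, 2019.

[15] L. Lovász and S. Vempala. The geometry of logconcave functions and sampling algorithms. *Random Struct. Algorithms*, 2007.

[16] S. Lovett and R. Meka. Constructive discrepancy minimization by walking on the edges. *SIAM J. Comput.*, 2015.

[17] A. Mazumdar and A. S. Rawat. Associative memory via a sparse recovery model. *NIPS*, 2015.

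[18] A. Mazumdar and A. S. Rawat. Associative memory using dictionary learning and expander decoding. *AAAI*, 2017.

[19] R. McEliece, E. Posner, E. Rodemich and S. Venkatesh. The capacity of the Hopfield associative memory. *IEEE Trans. Inf. Theory*, 1987.

[20] K. Mulmuley. Lower bounds in a parallel model without bit operations. *SIAM J. Comput.*, 1999.

[21] E. Prange. The use of information sets in decoding cyclic codes. *IRE Trans. Inf. Theory*, 1962.

[22] M. Sipser and D. Spielman. Expander codes. *IEEE Trans. Inf. Theory*, 1996.

[23] G. Vardi, D. Reichman, T. Pitassi and O. Shamir. Size and depth separation in approximating benign functions with neural networks. *COLT*, 2021.

[24] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

[25] W. Xu and B. Hassibi. Efficient compressive sensing with deterministic guarantees using expander graphs. *ITW*, 2007.

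[26] D. Yarotsky. Error bounds for approximations with deep ReLU networks. *Neural Networks*, 2017.

[27] T. Zhang. Sparse recovery with orthogonal matching pursuit under RIP. *IEEE Trans. Inf. Theory*, 2011.
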